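# Online Conformal Prediction With Visible Queries: Optimal Regret Against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

In online conformal prediction (OCP) beyond feedback, each round is spent either on a prediction set or on a query for the label. Skalse et al. obtain $O(T^{2/3})$ regret for finitely many thresholds on a data stream fixed in advance, and leave adaptive adversaries open. Since a query displaces a prediction, such an adversary knows exactly which examples the learner has seen. We determine the worst-case cost of this knowledge for general families of set predictors.

Suppose a family admits $\tilde O(\sqrt T)$ regret with full feedback, so that $\tilde O(T^{2/3})$ is attainable on fixed streams. For finite label spaces, we give an algorithm with $\tilde O(T^{3/4})$ regret against every adaptive adversary, and a three-label problem on which every algorithm suffers $\Omega(T^{3/4})$. For arbitrary label spaces, when the learner predicts from the family it competes with, the optimal exponent is $4/5$. On the hard problems for this case, hiding the queries restores the exponent $2/3$, which separates the protocol from label-efficient prediction. Finally, matching the coverage of the best ball in a general metric space requires inflating the radius by a factor of exactly 4, compared with 2 on fixed streams.

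## 1 Introduction

A prediction set expresses a model's uncertainty by listing the labels that remain plausible. Conformal methods aim for sets that are small and contain the true label at a prescribed frequency. *Online conformal prediction* (OCP) pursues this aim without distributional assumptions, usually by correcting itself after each observed error [13].

Skalse et al. [18] recently removed this feedback. In their protocol a label is available only on rounds where the learner gives up its prediction, as when a safety monitor escalates a prompt to a human. Their algorithm, `OCPQ`, queries at random and has $O(T^{2/3})$ regret against a finite set of thresholds. The stream is assumed to be fixed beforehand, and they propose adaptive adversaries as future work.

Adaptivity has a particular force in this protocol. An escalation can be seen from outside, so the adversary knows the learner's entire training set. For a small family of thresholds this does little harm, because a union bound shows that the sample remains representative [8]. But the efficiency a method can promise is limited by the family it competes with, and rich families can be learnable even though samples do not represent them [14].

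We therefore ask what survives of an *arbitrary* full-feedback guarantee when feedback is replaced by visible queries. For problems with $\sqrt T$ regret under full feedback, the answer is as follows, up to logarithmic factors.

| Adversary | Problems | Worst-case regret | Source |
|---|---|---|---|
| oblivious | all | $T^{2/3}$ | known [3, 8] |
| adaptive | finite label space | $T^{3/4}$ | Theorems 1 and 2 |
| adaptive | any label space, proper | $T^{4/5}$ | Theorems 3 and 4 |

### 1.1 Problem Formulation

Let $\mathcal X$ and $\mathcal Y$ be the input and label spaces. A *set predictor* $a$ assigns a possibly random set $a(x)\subseteq\mathcal Y$ to each input. A *problem* consists of a family $\mathcal A$ of predictors that the learner may deploy, a benchmark $\mathcal H\subseteq\mathcal A$, and a reward satisfying
$$0\le R(a,(x,y))\le \Pr(y\in a(x)).$$
The reward encodes efficiency by paying more for tighter sets. The benchmark contains the full set $\mathcal Y$, whose reward is a constant $\beta$. The problem is *proper* if $\mathcal H=\mathcal A$. In [18], both families are a finite set of thresholds on a classifier. We extend $R$ linearly to finite mixtures of predictors.

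On round $t\le T$, an *adaptive* adversary who has seen all earlier actions chooses $z_t=(x_t,y_t)$. An *oblivious* adversary fixes all the $z_t$ in advance. The learner sees $x_t$ and takes one of two actions:

- It deploys a mixture $\mu_t$ over $\mathcal A$, earns $R_t=R(\mu_t,z_t)$, and observes nothing.
- It queries, earns $R_t=0$, and observes $y_t$.

We write $\xi_t$ for the indicator of a query, $Q=\sum_t\xi_t$, and
$$\mathrm{reg}=\sup_{h\in\mathcal H}\sum_{t=1}^T R(h,z_t)-\sum_{t=1}^T R_t .$$
We assume that this quantity is measurable. Let $p_{\rm cover}$ be the fraction of rounds on which a deployed set contains the label. Comparing with the full set, as in [18], gives
$$\mathbb E[p_{\rm cover}]\ge\beta-\mathbb E[\mathrm{reg}]/T. \tag{1}$$

**Definition 1.** A *base learner* with horizon $n$ and regret $r$ is a map $B_n$ from lists of examples to mixtures over $\mathcal A$ such that, for every list $z_1,\dots,z_k$ with $k\le n$ and every $h\in\mathcal H$,
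$$\sum_{i\le k}\big(R(h,z_i)-R(B_n(z_{<i}),z_i)\big)\le r.$$
A problem has *rate* $C\ge1$ at horizon $T$ if regret $C\sqrt n$ is attainable for each $n\le T$.

Throughout, $T,|\mathcal Y|\ge2$ and $[n]=\{1,\dots,n\}$.

### 1.2 Related Work

**OCP With Limited Feedback.** OCP has been studied with intermittent feedback [19], and with semi-bandit feedback against adaptive adversaries [20]. In both, observations concern deployed sets. Gangrade et al. [12] study classification with labels revealed only on abstention. In label-efficient prediction, a query accompanies a prediction. The high-probability bounds of Cesa-Bianchi et al. [8] for that model allow adaptive adversaries, but depend on the number of experts.

**Adaptive Adversaries.** Ben-Eliezer and Yogev [5] showed how to bias a visible random sample, and our attacks descend from theirs. Alon et al. [1] proved that a set system resists such bias exactly when its Littlestone dimension is finite. Hanneke et al. [14] showed that online learnability does not imply this resistance. Neither result settles the regret, since a learner need not estimate every predictor's reward. Filmus et al. [11] separate the two adversaries in bandit classification, by a factor depending on the number of labels. We measure regret on the realised stream; policy regret [2] is a different notion.

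**Techniques We Build On.** Sampling one round per block is a standard reduction [3]. Experts that guess a short list of updates appear in [4, 9, 14], and with a margin for general losses in [17]. Trees of exponential-weights learners are used in algorithmic chaining [6]. Our hard problems borrow key revocation from broadcast encryption [10], and their base learners use abstention in the spirit of [15, 16].

### 1.3 Contributions

- We give a one-sided chaining algorithm with $\tilde O(T^{3/4})$ regret for finite label spaces, and a matching lower bound with three labels.
- We show that proper problems need at most quadratically more labels against adaptive adversaries, and that the resulting exponent $4/5$ is tight.
- We prove a polynomial separation between visible and hidden queries.
- We find the optimal radius inflation for prediction balls.

## 2 Online Conformal Prediction With Visible Queries

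### 2.1 Chained OCPQ

Suppose that $\mathcal Y$ is finite and the problem has rate $C$. The queried labels may be a poor training set, so our first algorithm never trains the base learner on them. It trains copies of the base learner on *guessed* labels, and uses queries only to evaluate the copies.

Let $\lambda=\ln(T|\mathcal Y|)$, and let $J$ be the largest integer with $16^JC^2\lambda\le T$. We may assume $J\ge1$, since Theorem 1 is trivial otherwise. Put
$$\epsilon=2^{-J},\quad D_j=\lceil C^2\rceil4^j,\quad \Lambda_j=2\lambda D_{j+1},\quad \eta_j=\min\Big\{\tfrac12,\sqrt{2^j\Lambda_j/(\epsilon T)}\Big\}.$$
Note that $D_j\le T$ for $j\le J$.

A *script* $e$ of level $j$ is a list of fewer than $D_j$ pairs $(t_i,\hat y_i)\in[T]\times\mathcal Y$ with increasing times. Its prediction $a^e_t$ is the output of $B_{D_j}$ on the examples $(x_{t_i},\hat y_i)$ with $t_i<t$. Computing it requires no true labels.

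We arrange the scripts in a tree of depth $J$. A node at depth $j$ is a tuple $\nu=(e_1,\dots,e_j)$, where $e_i$ has level $i$. Its own prediction is $a^\nu_t=a^{e_j}_t$, and that of the root is the full set. Its *cap* and *loss* are
$$U^\nu_t=\min\Big\{1,\ \min_{i\le j}\big(R(a^{e_i}_t,z_t)+2^{-i}\big)\Big\},\qquad \ell^\nu_t(\mu)=\max\{U^\nu_t-R(\mu,z_t),0\}.$$

**Algorithm 1 (Chained OCPQ).** Each internal node starts with weight 1 on itself and on each child. On round $t$:

1. Each leaf proposes $\mu^\nu_t=a^\nu_t$.
2. From the bottom up, each internal node proposes the weighted average $\mu^\nu_t$ of $a^\nu_t$ and its children's proposals.
3. With probability $1-\epsilon$, deploy the proposal of the root.
4. Otherwise, query. Each internal node $\nu$, at depth $j$, multiplies the weight of each mixture $\mu$ that it averaged by $\exp(-\eta_j\ell^\nu_t(\mu))$.

Ordinary chaining needs the rewards of parent and child to be close, which may fail here. The cap replaces this requirement. It ensures that a node at depth $j$ always has one option, its own prediction, with loss at most $2^{-j}$.

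### 2.2 Restarted OCPQ

For arbitrary $\mathcal Y$, guessing labels is not possible. Our second algorithm instead discards its training set at regular intervals.

**Algorithm 2 (Restarted OCPQ).** The input is a base learner $B'$ with horizon $n\le\sqrt T$.

1. Split the first $nL$ rounds into $n$ blocks of length $L=\lfloor T/n\rfloor$.
2. On each such round, query with probability $\epsilon=n/L$ and pass the example to $B'$. Otherwise, deploy the current output of $B'$.
3. Reset $B'$ at the start of each block, and whenever it has received $n$ examples.
4. On the remaining rounds, deploy any predictor.

## 3 Theoretical Results

The proofs are in Appendix A. We begin with the standard baseline.

**Proposition 1.** A problem of rate $C$ admits expected regret $O((CT)^{2/3})$ against oblivious adversaries.

Our main result is the corresponding statement for adaptive adversaries.

**Theorem 1.** On any problem of rate $C$ with finite $\mathcal Y$, and against any adaptive adversary, Algorithm 1 satisfies
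$$\mathbb E[\mathrm{reg}],\ \mathbb E[Q]\le O\big(C^{1/2}\ln^{1/4}(T|\mathcal Y|)\,T^{3/4}\big).$$

By (1), its expected coverage is at least $\beta-\tilde O(\sqrt C\,T^{-1/4})$. The regret exponent cannot be improved, however the learner chooses its queries.

**Theorem 2.** Fix $\beta\in(0,1)$. There is a single problem with three labels, in which the learner may deploy any set, with the following properties.

1. It has rate $O(\log T)$ at every horizon $T$.
2. For each $T$, some adaptive adversary forces $\mathbb E[\mathrm{reg}]\ge(\beta/8-o(1))\,T^{3/4}$ for every learner.

This problem thus has minimax regret $\tilde O(T^{2/3})$ against oblivious adversaries and $\tilde\Theta(T^{3/4})$ against adaptive ones. In the construction, a rare label appears at secret locations. The other labels are random bits, and later inputs carry hints about the locations, encrypted with those bits. The adversary omits a hint whenever its bit has been queried.

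We next drop the assumption on $\mathcal Y$.

**Theorem 3.** Let $\mathcal H\subseteq\mathcal G\subseteq\mathcal A$ and $n\le\sqrt T$. Suppose there are two base learners with horizon $n$: a learner $B$ that plays in $\mathcal G$ with regret $r$ against $\mathcal H$, and a learner $B'$ that plays in $\mathcal A$ with regret $r'$ against $\mathcal G$. Against any adaptive adversary, Algorithm 2 has $\mathbb E[Q]=n^2$ and
$$\mathbb E[\mathrm{reg}]\le (r+2r')\,T/n+n^2+n.$$
In particular, a proper problem of rate $C$ admits expected regret $O((CT)^{4/5})$.

So if $n$ labelled rounds give a certain average regret on a proper problem, then $n^2$ queries give three times that, plus the cost of the queries. The squaring is unavoidable.

**Theorem 4.** Fix $\beta\in(0,1)$. For every $T$, there is a proper problem of rate $O(\sqrt{\log T})$ on which some adaptive adversary forces $\mathbb E[\mathrm{reg}]=\Omega(T^{4/5})$ for every learner.

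On these problems the loss is caused by the rule that a query replaces a prediction. Say that queries are *hidden* if the learner may predict and query on the same round, and the adversary sees only the deployed mixtures.

**Theorem 5.** With hidden queries, the problems of Theorem 4 admit $\mathbb E[\mathrm{reg}+Q]\le\tilde O(T^{2/3})$ against every adaptive adversary.

Our last result concerns a familiar family. Let $\mathcal Y$ be a metric space, let the reward of a ball be its coverage indicator, and let the benchmark be the closed unit balls (with $\beta=0$). In the sup norm, these are simultaneous prediction bands for a vector or a trajectory.

**Theorem 6.**

1. Against oblivious adversaries, balls of radius 2 give $\mathbb E[\mathrm{reg}+Q]\le\tilde O(T^{2/3})$ in every metric space. No smaller radius gives sublinear regret uniformly over metric spaces, even with full feedback.
2. Against adaptive adversaries, balls of radius 4 give $\mathbb E[\mathrm{reg}+Q]\le\tilde O(T^{4/5})$ in every metric space.
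3. For every $T$, there are a dimension $N$ and an adaptive adversary in $(\mathbb R^N,\|\cdot\|_\infty)$ such that one unit ball covers all unqueried labels, while any learner deploying balls of radius below 4 has $\mathbb E[p_{\rm cover}]\le1/T$. Hence $\mathbb E[\mathrm{reg}+Q]\ge T-1$.

Part 3 also shows that finiteness of $\mathcal Y$ and properness cannot both be dropped.

## 4 Discussion

**Conclusions and Significance.** On fixed streams, OCP beyond feedback differs from label-efficient prediction only by the cost of the queried rounds. Against adaptive adversaries, the two protocols can have different regret exponents. Full-feedback guarantees nevertheless survive whenever the label space is finite or the problem is proper. Both of our algorithms query at a constant rate, while the lower bounds hold for all strategies. Constant rates are therefore worst-case optimal in both cases, up to logarithmic factors.

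**Limitations and Future Work.** The problems in Theorems 2 and 4 are built for the purpose, and no polynomial gap arises for a fixed finite set of thresholds. Algorithm 1 is not computationally efficient, whereas Algorithm 2 is as efficient as its base learner. For proper problems with a bounded number of labels, our results only place the exponent between $2/3$ and $3/4$. We also do not know how much hidden queries help beyond the problems of Theorem 5.

## References

[1] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. STOC, 2021.

[2] R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.

[3] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.

[4] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.

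[5] O. Ben-Eliezer, E. Yogev. The adversarial robustness of sampling. PODS, 2020.

[6] N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT, 2017.

[7] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[8] N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. IEEE Trans. Inf. Theory, 2005.

[9] A. Daniely, S. Sabato, S. Ben-David, S. Shalev-Shwartz. Multiclass learnability and the ERM principle. JMLR, 2015.

[10] A. Fiat, M. Naor. Broadcast encryption. CRYPTO, 1993.

[11] Y. Filmus, S. Hanneke, I. Mehalel, S. Moran. Bandit-feedback online multiclass classification: variants and tradeoffs. arXiv:2402.07453.

[12] A. Gangrade, A. Kag, A. Cutkosky, V. Saligrama. Online selective classification with limited feedback. NeurIPS, 2021.

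[13] I. Gibbs, E. Candès. Adaptive conformal inference under distribution shift. NeurIPS, 2021.

[14] S. Hanneke, S. Moran, V. Raman, U. Subedi, A. Tewari. Multiclass online learning and uniform convergence. COLT, 2023.

[15] L. Li, M. Littman, T. Walsh. Knows what it knows: a framework for self-aware learning. ICML, 2008.

[16] G. Neu, N. Zhivotovskiy. Fast rates for online prediction with abstention. COLT, 2020.

[17] V. Raman, U. Subedi, A. Tewari. A combinatorial characterization of supervised online learnability. arXiv:2307.03816.

[18] J. Skalse, E. Pona, O. Simeone, N. Paoletti. Online conformal prediction beyond feedback. arXiv:2608.07139.

[19] B. Wang, M. Zecchin, O. Simeone. Mirror online conformal prediction with intermittent feedback. IEEE Signal Process. Lett., 2025.

[20] J. Yang, K. Kim, S. Park. Online conformal prediction with adversarial semi-bandit feedback via regret minimization. arXiv:2604.17984.

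## A Proofs

We use one external result [7, Theorem 2.2]. With $N$ experts and fully observed rewards in $[0,1]$, Hedge tuned to horizon $n$ has regret at most $\sqrt{(n/2)\ln N}$ on every sequence of length at most $n$.

### A.1 Chained OCPQ

We first need a small-loss bound for Hedge with queries, of the kind given in [8].

**Lemma 1.** Let $N$ experts have losses $\ell_{e,t}\in[0,1]$, with totals $L_e$ that always satisfy $\min_eL_e\le\bar L$. Let $\xi_t$ be a Bernoulli($\epsilon$) variable, independent of the past and of the losses of round $t$. Let $\Lambda>\ln N$ and $\eta=\min\{1/2,\sqrt{\Lambda/(\epsilon\bar L)}\}$. Let $\hat\ell_t$ be the average loss under the weights $\exp(-\eta\sum_{s<t}\xi_s\ell_{e,s})$. With probability at least $1-2Ne^{-\Lambda}$,
$$\sum_t\hat\ell_t\le\min_eL_e+10\sqrt{\bar L\Lambda/\epsilon}+12\Lambda/\epsilon .$$

*Proof.* Put $\eta'=1-e^{-\eta}$. Since $e^{-\eta\ell}\le1-\eta'\ell$ on $[0,1]$, round $t$ multiplies the total weight by at most $\exp(-\eta'\xi_t\hat\ell_t)$. Hence, for every $e$,
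$$\eta'\sum_t\xi_t\hat\ell_t\le\eta\sum_t\xi_t\ell_{e,t}+\ln N .$$

For real $\alpha$ and $\ell\in[0,1]$, convexity gives $\mathbb E\,e^{\alpha\xi_t\ell}\le\exp(\epsilon(e^\alpha-1)\ell)$. So for any losses $\ell_t$ determined before $\xi_t$, Markov's inequality for the associated supermartingale gives
$$\alpha\sum_t\xi_t\ell_t\le\epsilon(e^\alpha-1)\sum_t\ell_t+\Lambda$$
with probability at least $1-e^{-\Lambda}$. Apply this to each expert with $\alpha=\eta$, and to $\hat\ell_t$ with $\alpha=-\eta'$. We obtain
$$\epsilon(1-e^{-\eta'})\sum_t\hat\ell_t\le\epsilon(e^\eta-1)L_e+3\Lambda .$$

For $\eta\le1/2$ we have $1-e^{-\eta'}\ge\eta-\eta^2$ and $e^\eta-1\le\eta+\eta^2$. Thus $\sum_t\hat\ell_t\le(1+4\eta)L_e+6\Lambda/(\epsilon\eta)$. Choose the best expert and substitute $\eta$. ∎

**Proof of Theorem 1.** *Every benchmark predictor has a good leaf.* Fix the realised stream, $h\in\mathcal H$, and $j\in[J]$. Build a script $e_j$ by scanning the rounds in order, and appending the true pair $(t,y_t)$ whenever
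$$R(a^{e_j}_t,z_t)<R(h,z_t)-2^{-j}.$$
This is well defined because $a^{e_j}_t$ depends only on earlier entries. If the list reached length $D_j$, then $B_{D_j}$ would have regret above $2^{-j}D_j\ge C\sqrt{D_j}$ on it, which is impossible. So $e_j$ is a script of level $j$.

The leaf $\nu^*=(e_1,\dots,e_J)$ has $U^{\nu^*}_t\ge R(h,z_t)$ on every round that appears in none of its scripts. Therefore
$$\sum_tU^{\nu^*}_t\ge\sum_tR(h,z_t)-\sum_{j\le J}D_j. \tag{2}$$

*Every node competes with its children.* A node $\nu$ at depth $j<J$ averages at most $e^{\lambda D_{j+1}}$ mixtures, and $\ell^\nu_t(a^\nu_t)\le2^{-j}$. All their losses on round $t$ are determined before $\xi_t$. So Lemma 1 applies with $\bar L=2^{-j}T$ and $\Lambda=\Lambda_j$.

There are at most $e^{\lambda D_{j+1}/3}$ nodes at depth $j$. The lemma fails for one of them with probability at most $2e^{-2\lambda D_{j+1}/3}\le T^{-2}$. It therefore holds at all nodes with probability at least $1-1/T$. On this event, since $\ell^\nu_t$ is convex, every child $\nu'$ of $\nu$ satisfies
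$$\sum_t\ell^\nu_t(\mu^\nu_t)\le\sum_t\ell^\nu_t(\mu^{\nu'}_t)+\Delta_j,\qquad \Delta_j=10\sqrt{2^{-j}T\Lambda_j/\epsilon}+12\Lambda_j/\epsilon .$$

*Chaining.* Define
$$G^\nu=\sum_t\min\{U^\nu_t,R(\mu^\nu_t,z_t)\}=\sum_t\big(U^\nu_t-\ell^\nu_t(\mu^\nu_t)\big).$$
Since $U^{\nu'}_t\le U^\nu_t$,
$$G^\nu\ge\sum_t\min\{U^\nu_t,R(\mu^{\nu'}_t,z_t)\}-\Delta_j\ge G^{\nu'}-\Delta_j .$$
At the root, $G^\nu$ exceeds the learner's reward by at most $Q$. At a leaf, $G^\nu\ge\sum_tU^\nu_t-\epsilon T$. Following the path to $\nu^*$ and using (2), we get, simultaneously for all $h$,
$$\mathrm{reg}\le Q+\epsilon T+\sum_{j\le J}D_j+\sum_{j<J}\Delta_j .$$

Both sums are geometric. They total $O(\sqrt{C^2\lambda T}/\epsilon+C^2\lambda/\epsilon^3)$, which is $O(\epsilon T)$ because $C^2\lambda\le\epsilon^4T$. The failure event adds at most 1 to the expectation, and $\mathbb E[Q]=\epsilon T$. Finally, the maximality of $J$ gives $\epsilon<2(C^2\lambda/T)^{1/4}$. ∎

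### A.2 The Three-Label Lower Bound

**Lemma 2.** Let $K=\lceil2\log_2m\rceil+4$. There is a matrix $G\in\{0,1\}^{m\times m}$ for which no distinct $s,j_1,\dots,j_K\in[m]$ satisfy
$$G(j_p,j_q)=G(j_p,s)\quad\text{for all }p<q\text{ with }j_p\ne\max\{j_1,\dots,j_{q-1}\}.$$

*Proof.* Choose $G$ uniformly. A given tuple constrains $(K-1)(K-2)/2$ distinct entries outside column $s$. There are at most $m^{K+1}$ tuples, and
$$(K-1)(K-2)/2>(K+1)(K-4)/2\ge(K+1)\log_2m .$$
A union bound finishes the proof. ∎

**The problem.** Let $\mathcal Y=\{0,1,\star\}$. An input consists of:

- a *scale*, which is an integer $m\ge\max\{2/\beta,1/(1-\beta)\}$;
- a *group* $i\in[m^2]$;
- a bit string of length $u-1$, where $u\in[m^2]$.

We call $u$ the *stamp* of the input and $j(u)=\lceil u/m\rceil$ its *block*. The family $\mathcal A$ contains all set predictors. The full set earns $\beta$. A proper subset earns $v=\beta+1/m$ if it contains the label, and 0 otherwise. Random sets earn their expected reward.

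Besides the full set, $\mathcal H$ has one predictor for each scale $m$ and each choice of $s_i\in[m]$ and $c^i\in\{0,1\}^{m^2}$ for all $i\in[m^2]$. On the input $(m,i,c^i_1\cdots c^i_{u-1})$, it outputs
$$\{\star\}\ \text{ if } j(u)=s_i,\qquad \{c^i_u\oplus G(j(u),s_i)\}\ \text{ otherwise},$$
where $G$ is the matrix of Lemma 2 for scale $m$. On all other inputs it outputs $\varnothing$.

**Proof of Theorem 2, part 1.** Fix a horizon $n$. A predictor of scale $m>\sqrt n$ beats the full set by at most $\sqrt n$. For each scale $m\le\sqrt n$, we construct a learner with regret $O(\sqrt n\log n)$ against every predictor $h$ of that scale which beats the full set. Running Hedge over these learners and the full set then proves the claim. Inputs of other scales can be ignored, since $h$ earns nothing on them.

*Case $n\le m^4$.* The learner keeps a memory of examples for each group. On an input with block $j$, it applies the first of these rules that fits its group's memory.

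1. If a stored example has block $j$, output $\{\star\}$ if its label was $\star$, and $\{0,1\}$ otherwise.
2. Suppose a stored example has stamp $u$ and label $y\ne\star$, and a stored example with a larger stamp has $u$-th input bit $c$. If $y\oplus c\ne G(j(u),j)$ for some such pair, output $\{0,1\}$.
3. Otherwise, output $\mathcal Y$ and store the example.

After a miss, the learner clears the memory of that group. The clearings divide each group's rounds into *periods*.

Call a round *good* if $h$ covers it, and let $b$ be the number of bad rounds. Suppose the current round and all stored rounds are good. Then rule 1 is correct. In rule 2, we have $y\oplus c=G(j(u),s_i)$, so $j\ne s_i$ and this rule is also correct. Thus every period that ends in a miss contains a bad round. There are at most $b$ misses, and at most $m^2+b$ periods.

The examples stored in one period have distinct blocks. Let $j_1,j_2,\dots$ be the blocks of the good ones with labels other than $\star$, in order. These differ from $s_i$. Rule 2 did not apply when any of them was stored, so they satisfy the equations of Lemma 2 with $s=s_i$. Hence there are fewer than $K$ of them, and a period stores at most $K$ good examples in all.

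The number $F$ of full sets therefore satisfies $F\le\min\{n,\,Km^2+(K+1)b\}$. The learner misses no more often than $h$, so its regret is at most $F/m$. Since $h$ beats the full set, $b<n/(\beta m)$. Using $n\le m^4$,
$$F/m\le\min\{n/m,Km\}+\frac{(K+1)n}{\beta m^2}\le\Big(\sqrt K+\frac{K+1}{\beta}\Big)\sqrt n .$$

*Case $n>m^4$.* Put $\theta=1/(\beta m)\le1/2$. For each of the $m^3$ pairs of a group and a block, keep a counter $\delta$ equal to the number of $\star$ labels minus the number of other labels. Output $\mathcal Y$ with probability $\theta^{|\delta|}$. Otherwise, output $\{\star\}$ if $\delta>0$ and $\{0,1\}$ if $\delta<0$.

A round that raises $|\delta|$ from $k$ to $k+1$ earns $v-\theta^k/m$. A round that lowers it from $k+1$ to $k$ earns $\beta\theta^{k+1}=\theta^k/m$. Each lowering round can be matched with a raising round at the same level, and together they earn $v$. At most one raising round per level is unmatched.

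So the learner earns at least $v$ times the larger of the two label counts, minus $2/m$. The predictor $h$ earns at most $v$ times that count. The total regret is at most $2m^2\le2\sqrt n$. ∎

**Proof of Theorem 2, part 2.** Let $T$ be large and $m=\lceil T^{1/4}\rceil$. The adversary goes through the groups in order, spending $m^2$ rounds on each. For group $i$, it draws $s_i$ uniformly.

At stamp $u$, it presents the input $(m,i,c^i_1\cdots c^i_{u-1})$ and draws a fresh uniform bit $k_u$. The label is $\star$ if $j(u)=s_i$, and $k_u$ otherwise. After seeing the action, it sets
$$c^i_u=\begin{cases}k_u\oplus G(j(u),s_i)&\text{if the learner predicted,}\\ 0&\text{if the learner queried.}\end{cases}$$
We compare with the predictor $h$ defined by these $s_i$ and $c^i$, completed arbitrarily. It covers every unqueried round.

We regard the sampling of the learner's set as part of its coins. Averaging over $k_u$, the regret of one round is at least the following *cost*.

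| Action | $j(u)\ne s_i$ | $j(u)=s_i$ |
|---|---|---|
| query | $\beta/2$ | $0$ |
| $\mathcal Y$ | $1/m$ | $0$ |
| $\{0,1\}$ | $0$ | $\beta$ |
| any other set | $\beta/2$ | $0$ |

It suffices to bound the expected total cost from below.

Let $\omega_u$ equal $c^i_u$ on unqueried rounds and $k_u$ on queried rounds. The action at stamp $u$ is chosen independently of $k_u$. So the bits $\omega_u$ are independent and uniform, and they are independent of $s_i$, of the learner's coins, and of the earlier groups. Condition on these bits, the coins, and the earlier groups.

Define the *null run* as the run of group $i$ in which every query returns $\omega_u$. It does not depend on $s_i$. The learner's actual actions agree with it until a query is answered in block $s_i$.

Call a block *cautious* if, in the null run, the learner does one of the following there: it queries, it outputs a set other than $\{0,1\}$ and $\mathcal Y$, or it outputs $\mathcal Y$ at least $m/2$ times. Consider a block $j\le m/2$.

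- If it is cautious, it costs at least $\beta/2$ whenever $s_i>j$. This has probability at least $1/2$.
- If it is not cautious, it costs at least $\beta m/2$ when $s_i=j$. This has probability $1/m$.

Each such block has expected cost at least $\beta/4$, and all costs are nonnegative. Summing over complete groups,
$$\mathbb E[\mathrm{reg}]\ge\lfloor T/m^2\rfloor\,\lfloor m/2\rfloor\,\beta/4=(\beta/8-o(1))\,T^{3/4}.\qquad∎$$

### A.3 Restarted OCPQ

Let $I_1,\dots,I_n$ be consecutive blocks of length $L=\lfloor T/n\rfloor$, and let $B$ have horizon $n$ and regret $r$. For a fixed stream, draw $\tilde z_i$ uniformly from block $I_i$, independently over $i$. Let $g_i$ be the average of $B(\tilde z_{<i})$ over these draws. This is a finite mixture that depends only on the blocks before $I_i$. Averaging the guarantee of $B$ shows that, for every stream and every $h\in\mathcal H$,
$$\sum_{t\le nL}R(h,z_t)\le\sum_{i\le n}\sum_{t\in I_i}R(g_i,z_t)+Lr. \tag{3}$$

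**Proof of Proposition 1.** Query one uniformly chosen round in each block, and deploy $B(\tilde z_{<i})$ on the rest of block $i$. For a fixed stream, (3) bounds the expected regret by $Lr+2n$. Take $n=\lfloor(CT)^{2/3}\rfloor$. If this exceeds $T$, the claim is trivial. ∎

**Proof of Theorem 3.** The learner cannot compute the mixtures $g_i$, but it can compete with them. Inequality (3) holds for the realised stream, and $g_i$ is a mixture over $\mathcal G$ that is determined when block $I_i$ begins.

Let $\mu_t$ be the current output of $B'$, and let $Q_i$ be the number of queries in $I_i$. These queries are spread over at most $1+Q_i/n$ runs of $B'$. Hence
$$\sum_{t\in I_i}\xi_t\big(R(g_i,z_t)-R(\mu_t,z_t)\big)\le(1+Q_i/n)\,r'.$$
Each bracketed term is determined before $\xi_t$, and $\mathbb E[Q_i]=n$. Taking expectations,
$$\mathbb E\sum_{t\in I_i}\big(R(g_i,z_t)-R(\mu_t,z_t)\big)\le2r'/\epsilon=2Lr'/n .$$
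Sum over the blocks and add (3). The queries cost at most $n^2$ in expectation, and the final rounds cost at most $n$.

For a proper problem, take $\mathcal G=\mathcal H$, $B'=B$ and $n=\lfloor(CT)^{2/5}\rfloor$. If $n^2>T$, the claim is trivial. ∎

### A.4 The Proper Lower Bound

**The problem.** There are no inputs. Put $d=\lceil T^{2/5}\rceil$, $w=d^{-1/2}$ and $q=\lceil1/\beta\rceil$. A *word* is an element of $\mathbb Z_q^d$.

- A *ticket* consists of a stamp $u\in[T]$, a word $k$ called its pad, a table $c:[T]\to\mathbb Z_q^d$, a position $i\in[d]$, and a letter $b\in\mathbb Z_q$. It *fits* a word $s$ if $s_i=b$.
- Two tickets with stamps $u<u'$ *decode* to the word $c'(u)-k$. Here $k$ is the pad of the first and $c'$ is the table of the second.
- A *chain* $(s,A)$ is a word $s$ with a set $A$ of tickets that fit $s$, have distinct stamps, and pairwise decode to $s$.
- A *record* is a list $\kappa=((s^1,A^1),(s^2,A^2),\dots)$ of fewer than $d$ chains. We write $\kappa_{<j}$ for its first $j-1$ entries.
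- A *label* is a pair of a record and a ticket.

For a record $\kappa$ and a word $s$, define
$$S(\kappa,s)=\{(\kappa,\pi):\pi\text{ fits }s\}\ \cup\ \bigcup_j\{(\kappa_{<j},\pi):\pi\in A^j\}.$$
The predictor $a_{\kappa,s}$ outputs $S(\kappa,s)$ with probability $w$, and the full set otherwise. Its reward is $(1-w)\beta+w\,\mathbf 1\{y\in S(\kappa,s)\}$. These predictors and the full set form $\mathcal H=\mathcal A$.

**Proof of Theorem 4.** *The rate.* Define a rule $\Gamma$ on lists of labels as follows. Take the record $\kappa$ of the last label, and collect the tickets of all listed labels with that record. If there are exactly two, with different stamps, let $s$ be their decoding. Otherwise, let $s$ be a word that fits them all. Output $S(\kappa,s)$. If the list is empty or no such word exists, output a fixed set of this form.

Fix $S^*=S(\kappa^*,s^*)$. Consider a list of labels from $S^*$, each of which is missed by $\Gamma$ applied to its predecessors. We claim that it has length at most $3d$.

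Its records are prefixes of $\kappa^*$. For such a prefix $\kappa$, every set $S(\kappa,s)$ contains all labels of $S^*$ with shorter records. So the record lengths never decrease along the list. A record $\kappa^*_{<j}$ that is a proper prefix occurs at most twice: its second ticket differs from the first, so the two decode to $s^j$, which fits all of $A^j$. Among the labels with record $\kappa^*$, each one except possibly the third shows a new position. The length is thus at most $2(d-1)+d+1\le3d$.

For horizon $n$, take one expert for each set of at most $3d$ rounds. It applies $\Gamma$ to the past labels from those rounds. One of these sets consists of the rounds on which $S^*$ covers and the expert itself misses. That expert covers all but at most $\min\{n,3d\}$ of the rounds covered by $S^*$. Hedge on the coverage indicators then has regret at most
$$w\Big(\min\{n,3d\}+\sqrt{\tfrac32\,dn\ln(n+1)}\Big)=O\big(\sqrt{n\log(n+1)}\big)$$
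against every $a_{\kappa,s}$. A second Hedge, between this learner and the full set, gives rate $O(\sqrt{\log T})$.

*The adversary.* It plays up to $d$ phases. A phase begins with a fresh uniform word $s$ and ends with its $d$-th query. The chain of a phase consists of $s$ and its unqueried tickets. The label on round $t$ has the record $\kappa$ that lists the chains of the earlier phases. Its ticket has:

- stamp $t$ and a fresh uniform pad $k_t$;
- table entries $c(u)=k_u+s$ for the earlier unqueried rounds $u$ of this phase, and 0 elsewhere;
- position $i$ equal to one plus the number of queries so far in this phase, and letter $s_i$.

After $d$ phases, the labels are constant apart from a fresh uniform letter.

Condition on the earlier phases. The words $k_u+s$ from unqueried rounds and the pads from queried rounds are uniform and independent of $s$. The learner's view depends on $s$ only through $s_1,\dots,s_{i-1}$, so the current letter is uniform given that view.

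Within any set $S(\kappa',s')$, all tickets paired with $\kappa$ fit a single word. Such a set therefore covers with probability at most $1/q\le\beta$. The same holds after the last phase. So the learner's expected reward is at most $\beta(T-\mathbb E[Q])$.

The full set always earns $\beta T$. If $Q<d^2$, then round $T$ lies in some phase, with record $\kappa$ and word $s$. The set $S(\kappa,s)$ contains every unqueried label, so $a_{\kappa,s}$ earns at least $\beta T+w((1-\beta)T-d^2)$. Hence
$$\mathbb E[\mathrm{reg}]\ge\min\{\beta d^2,\ w((1-\beta)T-d^2)\}=\Omega(T^{4/5}).\qquad∎$$

### A.5 Hidden Queries

**Proof of Theorem 5.** Put $\epsilon=T^{-1/3}$, $\tau=\lceil4\epsilon^{-1}\ln T\rceil$ and $L=\lceil\sqrt{T\tau/d}\,\rceil$. Split time into blocks of length $L$. The learner takes two independent samples, each at rate $\epsilon$. A label in the first sample is *released* for use only at the end of its block. The labels of a block are therefore independent of that block's first-sample coins.

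Say that two labels decode to $(\kappa,s)$ if both have record $\kappa$ and their tickets decode to $s$. The *items* of a label are the label itself, its record, and its triple of record, position and letter. With probability at least $1-5T^{-2}$, the first sample has two properties.

1. Every item that occurs $\tau$ times is sampled within its first $\tau$ occurrences.
2. If a block contains two sets of $\tau$ rounds whose cross pairs all decode to $(\kappa,s)$, then some sampled pair in that block decodes to $(\kappa,s)$.

For the first property, take a union bound over the at most $3T$ first occurrences, using $(1-\epsilon)^\tau\le T^{-4}$. For the second, condition on the labels of the block and fix one pair of sets for each $(\kappa,s)$. There are at most $T^2$ such values over all blocks, and each fails with probability at most $2T^{-4}$.

Fix $S^*=S(\kappa^*,s^*)$, and consider the following strategy. Before each block, let $\kappa$ be the longest released record that is a prefix of $\kappa^*$, or the empty record if there is none. Use the set $S(\kappa,s)$, with $s$ chosen as follows.

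- If $\kappa=\kappa^*$, write into $s$ each letter $s^*_i$ whose triple $(\kappa^*,i,s_i^*)$ has been released.
- If $\kappa$ is a proper prefix $\kappa^*_{<j}$ and a released pair decodes to $(\kappa,s^j)$, take $s=s^j$.
- Otherwise, at most one label of $S^*$ with record $\kappa$ has been released. Write its letter, if there is one.

Unwritten positions are 0. This strategy can be carried out by at most $4d$ instructions of three types: adopt a label's record and zero the word, write a label's letter, or decode a pair. Each instruction names a time and at most two released rounds. So the strategy is one of $N\le(3T^3+1)^{4d}$ experts that the learner can simulate, with invalid instructions ignored.

We now count the labels of $S^*$ that the strategy misses. Blocks after which its set changes contribute at most $4dL$. In any other block, a missed label is of one of two kinds, judged at the end of the block.

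- It has an unreleased record, or it has record $\kappa^*$ and an unreleased triple. By property 1, this accounts for at most $2d\tau$ rounds overall.
- It is an unreleased label with record $\kappa=\kappa^*_{<j}$, and no released pair decodes to $(\kappa,s^j)$. Each such label has occurred fewer than $\tau$ times. If a block had $3\tau$ such rounds, we could split them into two sets of at least $\tau$ rounds with no label in common. This would contradict property 2.

The total is at most $4dL+2d\tau+3\tau\lceil T/L\rceil=\tilde O(\sqrt{dT/\epsilon})$.

Apply Lemma 1 on the second sample to the experts' miss indicators, with $\bar L=T$ and $\Lambda=\ln(2NT)$. This adds another $\tilde O(\sqrt{dT/\epsilon})$. Multiplying by $w$, the regret against every $a_{\kappa,s}$ is $\tilde O(\sqrt{T/\epsilon})=\tilde O(T^{2/3})$. A second application of Lemma 1 includes the full set at the same cost. The failure events contribute $O(1)$, and $\mathbb E[Q]\le2T^{2/3}$. ∎

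### A.6 Prediction Balls

**Proof of Theorem 6.** *Upper bounds.* For horizon $n$, let expert $i\in[n]$ use a fixed ball up to round $i$, and the ball of radius $2\rho$ around $y_i$ afterwards. If $y_i$ is the first label in some ball of radius $\rho$, then expert $i$ covers all later labels in that ball. So Hedge plays balls of radius $2\rho$ and has regret at most $1+\sqrt{(n/2)\ln n}$ against balls of radius at most $\rho$.

For part 1, apply the learner of Proposition 1 with $\rho=1$. For part 2, apply Theorem 3 to the balls of radius at most 1, 2 and 4, with $n=\lfloor T^{2/5}\rfloor$.

*Radius below 2.* Let $k=\lceil\log_2T\rceil$, and work in the sup norm. Give each round its own $k$ coordinates. Let $y_t$ have independent uniform entries $\pm2$ on these, and zeros elsewhere. One unit ball contains all the labels. A ball of radius below 2 covers $y_t$ with probability at most $2^{-k}\le1/T$, whatever the earlier labels were.

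*Radius below 4.* Take $k$ coordinates $(p,1),\dots,(p,k)$ for each bit string $p$ of length less than $T$. Draw independent uniform signs $\sigma_{p,i}$. Let $p_t=\xi_1\cdots\xi_{t-1}$ be the query pattern so far, and set
$$y_t(p,i)=\begin{cases}4\sigma_{p,i}&\text{if }p=p_t,\\ 0&\text{if }p\text{ begins with }p_t1,\\ 2\sigma_{p,i}&\text{otherwise.}\end{cases}$$

Fix a string $p$ of length $t-1$. As long as the query pattern follows $p$, every queried label vanishes on the coordinates $(p,\cdot)$. So the event $p_t=p$, and the learner's view on that event, do not depend on the signs $\sigma_{p,\cdot}$. A ball of radius below 4 is compatible with at most one of the $2^k$ vectors $4\sigma_{p,\cdot}$. It therefore covers $y_t$ with probability at most $1/T$.

Now suppose that an unqueried label $y_t$ vanishes at $(p,i)$. Then $p$ begins with $p_t1$, while the actual pattern begins with $p_t0$. So $p$ is never the current pattern, and no label takes the value $4\sigma_{p,i}$ there. In each coordinate, the unqueried labels thus lie either in $\{0,2\sigma_{p,i}\}$ or in $\{2\sigma_{p,i},4\sigma_{p,i}\}$. Hence a single unit ball contains them all. ∎
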